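# Blocking Probabilities in Loss Networks with Heavy-Tailed Demands and No Tail Comparability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a loss system with renewal arrivals and holding times of finite mean, the blocking probability is asymptotic to the demand tail if the dominant request types have asymptotically proportional subexponential tails. We determine how much of this approximation survives without that assumption. For one resource and any demand tail $\exp(-x^{\beta+o(1)})$ with $0<\beta<1$, it is asymptotically exact along a set of capacities of upper density at least $(2^{1/\beta}-2)/(2^{1/\beta}-1)$. If a request of each type can overlap with the next request, this constant is optimal, even for two subexponential types with logarithmically equivalent tails. For $\beta=1$, the same construction makes the approximation too small by a factor $\exp(C^{1-o(1)})$ on a set of capacities $C$ of density one. Under the same overlap condition, we determine how heavy the demand tail can be if the approximation fails throughout a prescribed closed set of capacities. This criterion extends to totally ordered sets of capacity vectors in networks.

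**Keywords:** loss networks; subexponential distributions; convolution tails; subadditive functions.

## 1. Introduction

A loss system serves requests from a pool of capacity $C$. Each request asks for some amount of the resource for some length of time, and it is turned away if that amount is not free. A designer who chooses $C$ needs to know the blocking probability $\pi(C)$, the long-run fraction of requests turned away. For Poisson arrivals and fixed demands, this is the subject of the Erlang formula and its network extensions, surveyed in [7].

Lu and Radovanović [11] considered renewal arrivals and a random demand $B$. For subexponential $B$ with finite mean, they proved that

$$\pi(C)\sim \mathbb P[B>C]\quad\text{as } C\to\infty. \tag{1}$$

They also treated several request types and resources. There they assumed that, at each resource, the dominant types have tails asymptotically proportional to one subexponential tail. They remarked, without an example, that this comparability is needed.

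Two lines of work bear on what happens without it. First, Leslie [10] found two subexponential distributions whose convolution is not subexponential. By a theorem of Embrechts and Goldie [5], neither are their nontrivial mixtures. Related classes are treated in [8] and [9]. Such examples make (1) fail along some sequence of capacities. Second, Foss and Korshunov [6], extending work of Rudin [13], proved that $\liminf \overline{F*F}(x)/\bar F(x)=2$ for every heavy-tailed $F$ on $[0,\infty)$. Denisov, Foss and Korshunov [2, 3] extended this to random sums, and their result implies that (1) holds along some sequence for every heavy-tailed demand. These statements do not say which behavior is typical, or what happens at the capacities that are actually available to the designer.

In this paper, we answer both questions. Put

$$\delta(\beta)=1-\frac1{2^{1/\beta}-1}\quad(0<\beta\le1),\qquad \delta(0)=1 .$$

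Suppose that $\mathbb P[B>x]\ge\exp(-x^{\beta+o(1)})$ along some unbounded sequence, where $\beta<1$. We show that (1) then holds along a set of capacities of upper density at least $\delta(\beta)$, with no regularity assumption on the demand.

Our main construction shows that $\delta(\beta)$ cannot be increased, even when every type is subexponential. For each $\beta\in(0,1]$, we give two subexponential types with $\log\bar F_1(x)\sim\log\bar F_2(x)=-x^{\beta+o(1)}$. For these types, (1) is wrong by a factor $\exp(C^{\beta-o(1)})$ on a set of lower density $1-\delta(\beta)$. When $\beta=1$, this set has density one. Our counterexamples require that a request of each type has a positive chance of lasting beyond the next arrival.

The density bound comes from a criterion for a prescribed set of capacities, stated in terms of the smallest superadditive sequence in that set. The criterion also applies to totally ordered sets of capacity vectors. To our knowledge, the criterion, the constant $\delta(\beta)$ and the two-type examples are new even for the sum of two independent random variables. The only nonelementary result on heavy tails that we use is Theorem 2 of [2]. Bounding a density in terms of a growth order has a classical precedent in minimum modulus theorems for entire functions [1].

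Section 2 introduces the model and proves the criterion and the density bound. Section 3 constructs the two subexponential types. Section 4 treats networks, Section 5 gives numerical examples, and Section 6 concludes. Two standard facts about the stationary system are proved in the Appendix.

## 2. Systems with one resource type

Requests arrive at times $\tau_n$, $n\in\mathbb Z$, with $\tau_0=0$. The interarrival times are i.i.d., positive and of finite mean. Request $n$ has a type $J_n\in\{1,\dots,M\}$, a demand $B_n\ge0$ and a holding time $\theta_n$ of finite mean. These triples are i.i.d. and independent of the arrivals. Given the type, the demand and the holding time are independent. A request is accepted if its demand fits into the free capacity, and it then holds that amount during $[\tau_n,\tau_n+\theta_n)$.

Type $l$ has probability $p_l>0$ and demand distribution $F_l$. Let $B,B'$ be independent with distribution $F=\sum_l p_lF_l$. We assume that $\bar F=1-F$ is everywhere positive and write

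$$R(x)=-\log\bar F(x).$$

The stationary probability that a request is blocked is denoted by $\pi(C)$. The Appendix shows that it is well defined.

**Definition 1.** A distribution $F$ on $[0,\infty)$ with unbounded support is *heavy-tailed* if $\int e^{sx}F(dx)=\infty$ for all $s>0$. It is *subexponential* if $\overline{F*F}(x)\sim2\bar F(x)$.

We write $|A|$ for Lebesgue measure. The *upper* and *lower densities* of a measurable set $A$ are the upper and lower limits of $|A\cap[0,X]|/X$ as $X\to\infty$.

We may realize the holding times as $\theta_n=\theta_n^{(J_n)}$, where the vectors $(\theta_n^{(1)},\dots,\theta_n^{(M)})$ are i.i.d. and independent of the arrivals, types and demands. Put $\theta_n^*=\max_l\theta_n^{(l)}$, and let $N$ be the cardinality of

$$\mathcal N=\{0\}\cup\{j<0:\tau_j+\theta_j^*>0\}.$$

This set is independent of the demands. The Appendix shows that $\mathbb E z^N<\infty$ for some $z>1$. Define

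$$\Delta(C)=\mathbb P\Big[\sum_{j=1}^N B_j\mathbf 1\{B_j\le C\}>C\Big],\qquad \kappa=\min_l\mathbb P[\theta_0^{(l)}>\tau_1].$$

The function $\Delta$ is right-continuous, because the indicator of its defining event is right-continuous in $C$. The condition $\kappa>0$ is the overlap condition of the Introduction. Some such condition is needed for a counterexample, since $\pi=\bar F$ if requests never overlap.

**Lemma 1.** *For every $C>0$,*

$$\bar F(C)\le\pi(C)\le\bar F(C)+\Delta(C), \tag{2}$$

$$\pi(C)\ge\frac\kappa2\,\mathbb P[B+B'>C], \tag{3}$$

$$\pi(C)\ge\bar F(C)+\frac\kappa2\,\mathbb P[B+B'>C,\ B\le C,\ B'\le C]. \tag{4}$$

**Proof.** The bounds (2) follow from the infinite-capacity comparison of [11]. A demand above $C$ is always blocked. If request $0$ is blocked although $B_0\le C$, then $\sum_{j\in\mathcal N}B_j\mathbf 1\{B_j\le C\}>C$.

Given all types and demands, the event $\{\theta_0>\tau_1\}$ has probability at least $\kappa$. If it occurs and $B_0+B_1>C$, then at least one of requests $0$ and $1$ is blocked. Stationarity and the union bound give (3). The same argument gives (4), because $\pi(C)-\bar F(C)$ is the probability that a request has demand at most $C$ and is blocked. ∎

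### 2.1. Blocking probability along a prescribed set of capacities

Call an unbounded set $D\subset(0,\infty)$ a *plan* if it contains the infimum of each of its nonempty subsets. For example, every unbounded closed subset of $[1,\infty)$ is a plan. The *ladder* of $D$ is the sequence

$$x_1=\min D,\qquad x_n=\min\{C\in D: C\ge x_i+x_{n-i}\text{ for all }0<i<n\}. \tag{5}$$

It increases strictly to infinity and is superadditive, that is, $x_{i+j}\ge x_i+x_j$. By induction, $x_n\le y_n$ for every superadditive sequence $(y_n)$ in $D$.

**Theorem 1.** *Let $D$ be a plan with ladder $(x_n)$.*

*(i) If $\liminf_n R(x_n)/n=0$, then $\liminf_n\Delta(x_n)/\bar F(x_n)=0$. Consequently,*

$$\liminf_{C\to\infty,\ C\in D}\frac{\pi(C)}{\bar F(C)}=1 .$$

*(ii) If $\mathbb P[B=x_n]=2^{-n}$ for $n\ge1$, then $R(x_n)=n\log2$ and*

$$\pi(C)\ge(1+\kappa/4)\,\bar F(C)\quad\text{for every } C\in D .$$

**Proof.** (i) Let $Y_j=\min\{n\ge1:B_j\le x_n\}$ and $S_m=Y_1+\dots+Y_m$. Since $\mathbb P[Y_1>n]=\bar F(x_n)$, the hypothesis makes $Y_1$ heavy-tailed.

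Theorem 2 of [2] states the following. If $Y_1,Y_2,\dots$ are i.i.d., nonnegative and heavy-tailed, and $N$ is an independent counting variable with a finite exponential moment, then

$$\liminf_{x\to\infty}\frac{\mathbb P[S_N>x]}{\mathbb P[Y_1>x]}=\mathbb EN .$$

Our $Y_j$ are integers, so $x$ may be restricted to the integers. Also, $\mathbb P[\max_{j\le N}Y_j>n]\sim\mathbb EN\,\mathbb P[Y_1>n]$ by dominated convergence. Subtracting gives

$$\liminf_{n\to\infty}\frac{\mathbb P[S_N>n,\ \max_{j\le N}Y_j\le n]}{\mathbb P[Y_1>n]}=0 . \tag{6}$$

If some of the $Y_j$ have sum at most $n$, superadditivity shows that the corresponding $B_j$ have sum at most $x_n$. Moreover, $B_j\le x_n$ if and only if $Y_j\le n$. Hence

$$
\begin{aligned}
\Delta(x_n)&\le\mathbb P\Big[\sum_{j=1}^NY_j\mathbf 1\{Y_j\le n\}>n\Big]\\
&\le\mathbb P\big[S_N>n,\ \max_{j\le N}Y_j\le n\big]+\mathbb P[Y_1>n]\sum_{m\ge1}m\,\mathbb P[N=m]\,\mathbb P[S_{m-1}>n].
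\end{aligned}
$$

The last sum tends to zero because $\mathbb EN<\infty$. Together with (6) and (2), this proves (i).

(ii) Fix $C\in D$ and let $n$ be the largest index with $x_n\le C$. Then $\bar F(C)=2^{-n}$. By the definition of $x_{n+1}$, there are $a,b\ge1$ with $a+b=n+1$ and $x_a+x_b>C$. Both $x_a$ and $x_b$ are at most $C$, and $\mathbb P[B=x_a,B'=x_b]=2^{-n-1}$. Now apply (4). ∎

Since the distribution in (ii) has $R=n\log 2$ on $[x_n,x_{n+1})$, the two parts give an exact threshold.

**Corollary 1.** *Let $\kappa>0$, let $D$ be a plan, and let $\rho$ be a positive nondecreasing function. There is a demand distribution with $R(x)=O(\rho(x))$ and $\liminf_{C\to\infty,\,C\in D}\pi(C)/\bar F(C)>1$ if and only if $n=O(\rho(x_n))$.*

### 2.2. The fraction of capacities at which the approximation holds

We next show that a plan of positive lower density has a slowly growing ladder.

**Lemma 2.** *If a plan $D$ has lower density greater than $d\in(0,1)$, then $x_n=O(n^p)$, where $p=\log_2(1+1/d)$.*

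**Proof.** Put $\mu(x)=|D\cap[0,x]|$. Choose $A>0$ such that $dx\le\mu(x)+A$ for all $x\ge0$, and set $u_n=\mu(x_n)+A$. Then $x_n\le u_n/d$.

For $n\ge2$, choose $i\ge j\ge1$ with $i+j=n$ to maximize $x_i+x_j$. By (5), the set $D$ does not meet $[x_i+x_j,x_n)$. Thus $\mu(x_n)\le\mu(x_i)+x_j$, and so

$$u_n\le u_i+u_j/d=u_i+(2^p-1)u_j .$$

Since $p>1$ and $i\ge j$, convexity gives $(i+j)^p-i^p\ge(2j)^p-j^p=(2^p-1)j^p$. Therefore $u_n\le u_1n^p$ by induction. ∎

**Theorem 2.** *Suppose that*

$$\beta:=\liminf_{x\to\infty}\frac{\log R(x)}{\log x}<1 .$$

*Then there is a Borel set $\mathcal E$ of upper density at least $\delta(\beta)$ such that $\Delta(C)=o(\bar F(C))$, and hence $\pi(C)\sim\bar F(C)$, as $C\to\infty$ in $\mathcal E$.*

**Proof.** For $\varepsilon>0$, put $D_\varepsilon=\{C\ge1:\Delta(C)\ge\varepsilon\bar F(C)\}$. By right-continuity, this set is Borel and contains the infimum of each of its nonempty subsets. We claim that its lower density is at most $1-\delta(\beta)$.

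Otherwise, choose $d$ strictly between $1-\delta(\beta)$ and that lower density. Then $D_\varepsilon$ is a plan, and $p=\log_2(1+1/d)$ satisfies $p\beta<1$. By Lemma 2, its ladder satisfies $x_n\le An^p$ for some constant $A$.

Choose $\beta'\in(\beta,1/p)$ and $y_k\to\infty$ with $R(y_k)\le y_k^{\beta'}$. For $n_k=\lfloor(y_k/A)^{1/p}\rfloor$, we have

$$R(x_{n_k})\le y_k^{\beta'}=o(n_k).$$

Theorem 1(i) now gives a ladder point at which $\Delta<\varepsilon\bar F$. This is impossible, because the ladder lies in $D_\varepsilon$. The claim follows.

Set $X_0=1$. By the claim, we can choose $X_k>kX_{k-1}$ successively so that $|[1,X_k]\setminus D_{1/k}|\ge(\delta(\beta)-1/k)X_k$. Let

$$\mathcal E=\bigcup_{k\ge1}\big((X_{k-1},X_k]\setminus D_{1/k}\big).$$

Then $|\mathcal E\cap[0,X_k]|\ge(\delta(\beta)-2/k)X_k$, and $\Delta/\bar F\to0$ along $\mathcal E$. ∎

**Remark.** (i) The proof applies to any independent $N\ge1$ with a finite exponential moment. Taking $N=2$ shows that, when $\beta<1$, the lower limit in the theorem of Foss and Korshunov is attained along a set of upper density at least $\delta(\beta)$.

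(ii) When $\kappa>0$, upper density cannot be replaced by lower density, even for $\beta=0$. Take $D=\bigcup_{k\ge1}[y_k,ky_k]$, where $y_{k+1}>ky_k$ and $\log y_k\ge(k+1)!$. If $x_n\ge y_k$, then $x_{(k+1)n}>ky_k$, and so $x_{(k+1)n}\ge y_{k+1}$. Hence $x_{k!}\ge y_k$. The distribution of Theorem 1(ii) therefore has $R(C)\le(k+1)!\le\log C$ on $[y_k,y_{k+1})$. Yet (1) fails throughout $D$, which has upper density one.

## 3. Two subexponential request types

We now show that $\delta(\beta)$ is optimal even when each type is subexponential. We need two lemmas. The first is a sufficient condition for subexponentiality, proved by a dominated convergence argument of the kind used by Pitman [12].

**Lemma 3.** *Let $H:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, unbounded and subadditive, with $H(0)=0$ and $H(x+1)-H(x)\to0$. Then*

$$\bar G(x)=e^{-H(x)}(1+H(x))^{-2}$$

*is the tail of a subexponential distribution.*

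**Proof.** Let $X$ have tail $\bar G$. Then $\mathbb P[H(X)>t]=e^{-t}(1+t)^{-2}$, so $\mathbb Ee^{H(X)}=2$. For $0\le y\le x/2$, we have $H(x)-H(x-y)\le H(y)\le H(x-y)$. Thus

$$\bar G(x-y)/\bar G(x)\le4e^{H(y)} .$$

For fixed $y$, the left side tends to $1$. Taking $y=x/2$ also shows that $\bar G(x/2)^2/\bar G(x)\le4(1+H(x/2))^{-2}\to0$. By dominated convergence,

$$\overline{G*G}(x)=2\,\mathbb E[\bar G(x-X);X\le x/2]+\bar G(x/2)^2\sim2\bar G(x).\qquad∎$$

Next, let $c_0=1$ and $c_k>2c_{k-1}$ for $k\ge1$. Define the *gaps*

$$I_0=[0,1),\qquad I_k=[2c_{k-1},c_k)\quad(k\ge1).$$

A function $f$ given on the gaps extends uniquely to $[0,\infty)$ by the copying rule

$$f(c_k+z)=f(z),\qquad 0\le z<c_k,\quad k\ge0 . \tag{7}$$

This rule partitions $[0,c_k)$ into $2^{k-j}$ translates of $I_j$ for each $j=0,\dots,k$. We call them *pieces of generation $j$*. The next lemma is a variant of the known fact that the Cantor function is subadditive (see [4]).

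**Lemma 4.** *Let $f\ge0$ satisfy (7), and suppose that its restriction to $\bigcup_kI_k$ is nonincreasing and tends to zero. Let $\nu\ge0$ be nonincreasing on $[0,\infty)$. Then $x\mapsto\int_0^x\min(f(y),\nu(y))\,dy$ is subadditive.*

**Proof.** We first describe an operation that preserves subadditivity. Let $0\le t\le c$ with $c>0$. Let $u$ be nondecreasing and subadditive, with $u(0)=0$ and $u(t+y)=u(t)+u(y)$ for all $y\ge0$. Define

$$v(nc+r)=n\,u(t)+u(\min(r,t)),\qquad n=0,1,\dots,\quad 0\le r<c . \tag{8}$$

Then $v$ is nondecreasing and $v(c+y)=v(c)+v(y)$. To prove that $v$ is subadditive, it is therefore enough to consider $r,r'\in[0,c)$ with $r\ge r'$.

- If $r+r'<c$, then $v(r+r')\le u(\min(r,t)+\min(r',t))\le v(r)+v(r')$.
- If $r+r'\ge c$ and $r\ge t$, then $v(r+r')=v(r)+v(r+r'-c)\le v(r)+v(r')$.
- If $r+r'\ge c$ and $r<t$, then $v(r+r')=u(t+r+r'-c)\le u(r+r')\le v(r)+v(r')$.

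Now fix $s>0$ such that $A=\{f>s\}$ is nonempty, and put $A_k=A\cap[0,c_k)$. Let $I_j$ be the last gap that meets $A$. All earlier gaps and their copies lie in $A$, so $A_j$ is an interval from $0$ to some $t\le c_j$. For $k\ge j$, we have $A_{k+1}=A_k\cup(c_k+A_k)$.

Let $u_k(x)$ be the measure in $[0,x]$ of the $c_k$-periodic extension of $A_k$. Then $u_j$ is obtained from the identity function by (8) with parameters $(t,c_j)$. For $k\ge j$, the function $u_{k+1}$ is obtained from $u_k$ by (8) with parameters $(2c_k,c_{k+1})$. Thus all these functions are subadditive, and so is their limit $|A\cap[0,x]|$.

The set $\{\nu>s\}$ is an initial interval. Intersecting $A$ with it replaces $x$ by $\min(x,X)$ for some $X\in[0,\infty]$, and this preserves subadditivity. Integration over $s>0$ completes the proof. ∎

We can now construct the two types. Fix $\beta\in(0,1]$. The idea is to make the logarithm of each tail almost additive at the splits $C=c_k+z$. We then arrange that type 2 is much more likely than type 1 to exceed $c_k$, while type 1 is much more likely than type 2 to exceed a typical $z<c_k$. One request of each type will then overflow $C$ far more often than any single request does.

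**Step 1: two functions that are additive at the splits.** For $k\ge0$, put

$$c_k=2^{k/\beta+2k^{2/3}},\qquad \sigma_k=\frac{2^{k+k^{2/3}}}{c_k}.$$

The ratios $c_k/c_{k-1}$ exceed $2$ and tend to $2^{1/\beta}$. The numbers $\sigma_k$ decrease strictly from $\sigma_0=1$ to zero. Each of $|I_k|/c_k$ and $1-\sigma_{k+1}/\sigma_k$ tends to a positive constant if $\beta<1$. If $\beta=1$, each is asymptotic to a positive multiple of $k^{-1/3}$.

On $I_k$, let $f_1=(\sigma_k+\sigma_{k+1})/2$. Let $f_2=\sigma_k$ on the left half of $I_k$ and $f_2=\sigma_{k+1}$ on the right half. Extend both functions by (7), so that both satisfy the assumptions on $f$ in Lemma 4.

They have the same integral $m_k$ over $I_k$. The preceding asymptotics give

$$m_k\le2^{k+k^{2/3}},\qquad m_k=2^{k+k^{2/3}+O(\log k)},\qquad m_{k+1}/m_k\to2 . \tag{9}$$

Write $\Phi_l(x)=\int_0^xf_l(y)\,dy$. For $l=1,2$,

$$t_k:=\Phi_l(c_k)=\sum_{j=0}^k2^{k-j}m_j=2^{k+k^{2/3}+O(\log k)},$$

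and

$$\Phi_l(c_k+z)=t_k+\Phi_l(z),\qquad0\le z\le c_k . \tag{10}$$

The difference $\Phi_2-\Phi_1$ vanishes at the endpoints of every piece. If $z$ lies in a piece of generation $j$, at distance $r$ from its nearer endpoint, then

$$\Phi_2(z)-\Phi_1(z)=\tfrac12(\sigma_j-\sigma_{j+1})\,r\le m_j . \tag{11}$$

**Step 2: the distributions.** Let $\nu=\omega=1$ on $[0,1)$. On $[c_k,c_{k+1})$, let

$$\nu=\sigma_{\lfloor\sqrt k\rfloor},\qquad \omega=\frac{2^{k+\sqrt k}}{c_k}.$$

Both functions are nonincreasing and tend to zero. Put $W(x)=\int_0^x\omega(y)\,dy$ and define

$$H_1(x)=\int_0^x\min(f_1,\nu)\,dy+W(x),\qquad H_2(x)=\int_0^x\min(f_2,\nu)\,dy,$$

$$\bar F_l(x)=e^{-H_l(x)}(1+H_l(x))^{-2},\qquad l=1,2 .$$

By Lemma 4 and the concavity of $W$, both $H_l$ are subadditive. Since $\nu$ and $\omega$ tend to zero, $H_l(x+1)-H_l(x)\to0$.

On $[0,c_{k+1})$, the inequality $f_l>\nu$ can hold only in pieces of generation $j<\lfloor\sqrt k\rfloor$. Hence, for $x\le c_{k+1}$,

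$$0\le\Phi_l(x)-\int_0^x\min(f_l,\nu)\,dy\le\sum_{j<\lfloor\sqrt k\rfloor}2^{k+1-j}m_j\le\sqrt k\,2^{k+1+k^{1/3}}=:e_k . \tag{12}$$

Note that $e_k=o(2^{k+\sqrt k})$. Since the ratios $c_{k+1}/c_k$ are bounded and $\omega$ is nonincreasing, we also have

$$W(c_{k+1})=O(2^{k+\sqrt k}),\qquad W(c_k+z)-W(z)\ge2^{k+\sqrt k}\quad(0\le z\le c_k). \tag{13}$$

The last relation in (9) implies that $t_k/m_k\to\infty$ and $\max_{j\le k+1}m_j=o(t_k)$. Thus (11)–(13) give $H_l(x)=\Phi_1(x)+o(t_k)$, uniformly for $x\in[c_k,c_{k+1}]$. On that interval, $t_k\le\Phi_1(x)\le t_{k+1}$ and $x=2^{k/\beta+o(k)}$. Therefore

$$H_1(x)\sim H_2(x)=x^{\beta+o(1)} . \tag{14}$$

In particular, both $H_l$ are unbounded. By Lemma 3, $F_1$ and $F_2$ are subexponential.

**Step 3: the exceptional capacities.** For $k\ge3$, let $j_k=k-\lceil\sqrt k\rceil$. Let $Z_k$ consist of the points of $[0,c_k)$ that lie in a piece of some generation $j>j_k$, at distance at least $|I_j|/k$ from both of its endpoints.

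The pieces of generation at most $j_k$ in $[0,c_k)$ have total length $2^{k-j_k}c_{j_k}$. Since $k^{2/3}-j_k^{2/3}\ge\frac23k^{1/6}$,

$$1-\frac{|Z_k|}{c_k}\le\frac2k+2^{-2(k^{2/3}-j_k^{2/3})}\longrightarrow0 .$$

If $z\in Z_k$ lies in a piece of generation $j$, then (11) gives

$$\Phi_2(z)-\Phi_1(z)\ge\frac{(\sigma_j-\sigma_{j+1})|I_j|}{2k}\ge2^{k+k^{2/3}-O(\sqrt k)}, \tag{15}$$

uniformly in $z$.

Put $D_*=\bigcup_{k\ge3}(c_k+Z_k)$ and $d=1/(2^{1/\beta}-1)\le1$. Since $\sum_{j<k}c_j\sim dc_k$, we have, uniformly for $X\in[c_k,c_{k+1}]$,

$$|D_*\cap[0,X]|=dc_k+\min(X-c_k,c_k)+o(c_k).$$

This is at least $dX-o(X)$. For $X\le2c_k$, use $d\le1$. For $X\ge2c_k$, use $(d+1)c_k\sim dc_{k+1}$. Equality holds asymptotically at $X=c_k$, so $D_*$ has lower density exactly $d$.

**Step 4: one request of each type.** Let $C=c_k+z$ with $z\in Z_k$, and put

$$L=H_2(c_k)+H_1(z)\le t_k+\Phi_1(z)+W(z).$$

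By (10), (12) and (13),

$$H_1(C)-L\ge W(c_k+z)-W(z)-e_k\ge2^{k+\sqrt k}-e_k .$$

By (10), (12), (13) and (15),

$$H_2(C)-L\ge\Phi_2(z)-\Phi_1(z)-W(z)-e_k\ge2^{k+k^{2/3}-O(\sqrt k)}-O(2^{k+\sqrt k}).$$

For large $k$, both differences exceed $2^{k+1}$. Hence

$$\bar F_1(C)+\bar F_2(C)\le2\exp(-L-2^{k+1}).$$

On the other hand, $\log(1+L)=O(k)$, and so

$$\overline{F_1*F_2}(C)\ge\bar F_1(z)\bar F_2(c_k)\ge e^{-L}(1+L)^{-4}\ge\exp(-L-O(k)).$$

Consequently, for all large $k$ and all $C\in c_k+Z_k$,

$$\overline{F_1*F_2}(C)\ge\exp(2^k)\,\big(\bar F_1(C)+\bar F_2(C)\big),\qquad 2^k=C^{\beta-o(1)} . \tag{16}$$

In a system with these two types, $\bar F\le\bar F_1+\bar F_2$. Also, (3) gives $\pi(C)\ge\kappa p_1p_2\,\overline{F_1*F_2}(C)$. Combining these facts with (14), (16) and Step 3, we have proved our main result.

**Theorem 3.** *For every $\beta\in(0,1]$, there are subexponential distributions $F_1,F_2$ with*

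$$-\log\bar F_1(x)\sim-\log\bar F_2(x)=x^{\beta+o(1)},$$

*and a set $D_*$ of lower density $1/(2^{1/\beta}-1)$, with the following property. In every system with these two request types and $\kappa>0$,*

$$\pi(C)\ge\exp\big(C^{\beta-o(1)}\big)\,\mathbb P[B>C]\quad\text{as }C\to\infty\text{ in }D_* .$$

*In particular, every measurable set of capacities on which $\pi(C)/\mathbb P[B>C]$ is bounded has upper density at most $\delta(\beta)$. For $\beta=1$, every such set has density zero.*

**Remark.** Both types have finite moments of all orders, so each alone satisfies the assumptions of Theorem 1 of [11]. The exponent $\beta$ in the error factor cannot be increased, because $\pi(C)\le1$. The proof of (3) uses only stationarity and the capacity constraint, so the lower bound also holds under any stationary admission policy.

## 4. Resources of several types (loss networks case)

Suppose now that there are $K$ resources. The demand $B=(B^{(1)},\dots,B^{(K)})$ and the capacity $C=(C_1,\dots,C_K)$ are vectors, ordered coordinatewise. A request is accepted if it fits at every resource. The coordinates of $B$ may be dependent, and the other assumptions of Section 2 are unchanged. The counterpart of $\bar F(C)$ is

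$$T(C)=\mathbb P[B\not\le C],$$

which we assume to be positive for all $C$. The definition of $\Delta$, Lemma 1 and its proof carry over when $\bar F$ is replaced by $T$ and "$>C$" by "$\not\le C$".

A *plan* is now a totally ordered set $D\subset(0,\infty)^K$ that is unbounded in every coordinate and contains the infimum of each of its nonempty subsets. It represents a schedule for enlarging the network. Its ladder is again defined by (5), and is again the smallest superadditive sequence in $D$. Limits along $D$ are taken as $\min_iC_i\to\infty$.

**Theorem 4.** *Let $D$ be a plan with ladder $(x_n)$.*

*(i) If $\liminf_n(-\log T(x_n))/n=0$, then $\liminf\pi(C)/T(C)=1$ along $D$.*

*(ii) If the coordinates of $B$ are independent and $\mathbb P[B^{(i)}=x_n^{(i)}]=2^{-n}$ for all $i$ and $n$, then $2^{-n}\le T(x_n)\le K2^{-n}$ and*

$$\pi(C)\ge\Big(1+\frac{\kappa}{K4^K}\Big)T(C)\quad\text{for every }C\in D .$$

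**Proof.** (i) Put $Y_j=\min\{n:B_j\le x_n\}$, which is finite because $x_n\ge nx_1$. Then $\mathbb P[Y_j>n]=T(x_n)$. If some of the $Y_j$ have sum at most $n$, the corresponding demand vectors have sum at most $x_n$. The proof of Theorem 1(i) therefore applies unchanged.

(ii) Each coordinate exceeds that of $x_n$ with probability $2^{-n}$, which gives the bounds on $T(x_n)$. For $C\in D$, let $n$ be the largest index with $x_n\le C$, so that $T(C)\le K2^{-n}$. By (5), there are a coordinate $i$ and indices $a,b\ge1$ with $a+b=n+1$ and $x_a^{(i)}+x_b^{(i)}>C_i$.

Consider the event that the $i$th coordinates of $B$ and $B'$ take these two values and all their other coordinates are minimal. It has probability $2^{-n-1}4^{-(K-1)}$. On this event, $B\le C$, $B'\le C$ and $B+B'\not\le C$. Now apply (4). ∎

The theorem separates networks whose capacities grow in fixed proportions from those whose capacities grow only in nearly fixed proportions.

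**Corollary 2.** *Let $v\in(0,\infty)^K$.*

*(i) Suppose that $\mathbb P[B^{(i)}>x]\ge\exp(-x^{\beta+o(1)})$ along an unbounded sequence, for some $i$ and some $\beta\in[0,1)$. Then $\pi(tv)\sim T(tv)$ along a set of values $t$ of upper density at least $\delta(\beta)$.*

*(ii) Let $D$ be a plan with $\sup_{t\ge0}\operatorname{dist}(tv,D)<\infty$. If some coordinate of $B$ is heavy-tailed, then $\liminf\pi(C)/T(C)=1$ along $D$.*

*(iii) Let $K=2$, and let $\varphi\ge1$ be any unbounded nondecreasing function on $[0,\infty)$. There is a plan $D$ that is a continuous path on which $0\le C_1-C_2\le\varphi(C_2)$, and there are independent heavy-tailed $B^{(1)},B^{(2)}$ with all moments finite, such that*

$$\pi(C)\ge(1+\kappa/32)\,T(C)\quad\text{at every point of }D .$$

**Proof.** (i) Put $\tilde B=\max_iB^{(i)}/v_i$. Then $T(tv)=\mathbb P[\tilde B>t]$, and $\Delta(tv)$ is at most the one-resource quantity $\Delta(t)$ formed from $\tilde B$. Apply Theorem 2 to $\tilde B$, noting that $\delta$ is decreasing.

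(ii) For a sufficiently large constant $h$, we can choose $y_n\in D$ with

$$(4n-4)hv\le y_n\le(4n-2)hv,\qquad n\ge1 .$$

This sequence is superadditive, so $x_n\le4nhv$. Hence $T(x_n)\ge\mathbb P[B^{(i)}>4nhv_i]$ for each $i$. For a heavy-tailed coordinate, this verifies the hypothesis of Theorem 4(i).

(iii) Put $s_0=0$ and $s_{n+1}=s_n+\min(n+1,\varphi(s_n))$. The increments are nondecreasing and tend to infinity. Thus $(s_n)$ is superadditive, $s_n\le n^2$, and $s_n/n\to\infty$. Let $D$ be the staircase through

$$(s_1,s_1),\ (s_2,s_1),\ (s_2,s_2),\ (s_3,s_2),\ \dots$$

On this path, $0\le C_1-C_2\le\varphi(C_2)$. Minimality of the ladder gives $x_n\le(s_n,s_n)$. Consecutive ladder points differ in both coordinates, so they cannot lie on the same segment of the staircase. This gives $x_{2n-1}\ge(s_n,s_n)$.

Take the demands of Theorem 4(ii). The upper bound on $x_n$ shows that all their moments are finite. The lower bound gives $\mathbb P[B^{(i)}\ge s_n]\ge2^{1-2n}$, so both coordinates are heavy-tailed. ∎

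## 5. Numerical examples

The figures below are evaluations of the bounds proved above, not simulation results. We take one resource, one request type, Poisson arrivals of rate $1$ and exponential holding times of mean $1$. Then $\kappa=1/2$.

**Example 1.** Suppose that capacity is available only in the sizes $1,4,9,16,\dots$. The ladder is $x_n=n^2$. By Theorem 1(i), the approximation is asymptotically exact along a subsequence of these sizes whenever $R(x)=o(\sqrt x)$. The condition cannot be weakened to $R(x)=O(\sqrt x)$. If $\mathbb P[B=n^2]=2^{-n}$, the blocking probability exceeds the approximation by at least $12.5\%$ at every available size.

**Example 2.** Some values of the optimal density are as follows.

| $\beta$ | $1/4$ | $1/3$ | $1/2$ | $\log2/\log3$ | $1$ |
|---|---|---|---|---|---|
| $\delta(\beta)$ | $14/15$ | $6/7$ | $2/3$ | $1/2$ | $0$ |

If subexponentiality is not required, the value $2/3$ can be seen with widely spaced atoms, a device also used in Section 9 of [6]. Let $B$ take the values $4^k$, $k\ge1$, with $\mathbb P[B>4^k]=\exp(-k2^k)$. Then $\beta=1/2$. For $4^k\le C<2\cdot4^k$, inequality (4) gives

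$$\frac{\pi(C)}{\bar F(C)}\ge1+\frac14\,\mathbb P[B=4^k]^2\exp(k2^k)\sim\frac14\exp(2^k).$$

The ratio exceeds $14$ on $[16,32)$ and $740$ on $[64,128)$. The union of the intervals $[4^k,2\cdot4^k)$ has lower density $1/3$.

## 6. Concluding remarks

For one resource with $\kappa>0$ and demand tails $\exp(-x^{\beta+o(1)})$, $0<\beta<1$, the largest upper density on which (1) can be guaranteed is exactly $\delta(\beta)$. Requiring subexponential types with logarithmically equivalent tails does not increase it. At $\beta=1$, no positive density can be guaranteed. Thus the comparability assumption of [11] cannot be weakened to logarithmic equivalence, even if a set of capacities of density zero is discarded.

The examples for general plans in Theorems 1 and 4 are not subexponential. We have not determined which plans admit failure at every point when each request type must be subexponential.

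## Appendix

We first show that $N$ has a finite exponential moment. Put $g(t)=\mathbb P[\theta_0^*>t]$. Let $A_k$ count the indices $j<0$ with $-\tau_j\in[k,k+1)$. Conditioning on the arrivals gives, for $z>1$,

$$\mathbb Ez^{N-1}\le\mathbb E\exp\Big((z-1)\sum_{k\ge0}g(k)A_k\Big).$$

By the renewal property, each $A_k$ is stochastically bounded by $A=\min\{n\ge1:\tau_n\ge1\}$. This variable has a geometrically bounded tail, because $\mathbb P[\tau_m\ge1]>0$ for some $m$. Also, $a=\sum_{k\ge0}g(k)\le1+\mathbb E\theta_0^*<\infty$.

If $a=0$, then $N=1$. Otherwise, Jensen's inequality with weights $g(k)/a$ bounds the last expectation by $\mathbb Ee^{(z-1)aA}$. This is finite for $z$ close to $1$.

We next construct the stationary system, for any number of resources, by a standard renovation argument. Call an index $n$ *clearing* if every $j<n$ with $\tau_j+\theta_j^*>\tau_n$ has $B_j\not\le C$. None of those requests can have been accepted, so request $n$ finds the system empty.

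The probability that index $0$ is clearing is $\mathbb E[T(C)^{N-1}]>0$. The input sequence is i.i.d., so the ergodic theorem shows that clearing indices almost surely occur arbitrarily far in the past. Running the system forward from them determines all acceptance decisions, uniquely and consistently. The construction commutes with shifts of the input. It therefore gives a unique stationary sequence of decisions, and $\pi(C)$ is well defined.
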